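# Regularized Emphatic Temporal-Difference Learning: A Fractional-Power Law for the Constant-Stepsize Lyapunov Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized emphatic TD (RETD) is known to have a negative top Lyapunov exponent at small constant stepsizes $\alpha$, under drift and growth conditions that exclude power-law follow-on traces. We replace this conditional bound by an asymptotic expansion. On every finite task, the exponent is at most $-m\alpha+o(\alpha)$, where $m$ is the smallest real part of an eigenvalue of the mean matrix. If the trace can reset and two leading eigenvalues are simple, the exponent equals a polynomial in $\alpha$ plus $\Psi(\alpha)\alpha^\kappa+o(\alpha^\kappa)$, outside a set of stepsizes of density zero at the origin. Here $\kappa$ is the tail index of the trace and $\Psi$ is constant or log-periodic. For integer $\kappa$, a logarithm replaces $\Psi$. The sampled matrices need not be positive or act irreducibly. We compute $\Psi$ on two-state tasks and show that the fractional term can make RETD contract where its mean recursion diverges.

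**Keywords:** off-policy learning, emphatic temporal-difference learning, constant stepsize, Lyapunov exponents, heavy tails

## 1. Introduction

Emphatic TD learning (ETD) weights off-policy updates by a follow-on trace so that the expected update is stable (Sutton et al., 2016). At a fixed stepsize, however, the iterates follow a product of sampled matrices. Chen et al. (2026) exhibited a two-state task on which this product expands although the mean map contracts, and they introduced RETD as a repair. Their main theorem bounds the RETD exponent $\lambda_R$ by $-\alpha/(8\|Q_c\|_2)$ for small $\alpha$, where $Q_c$ solves the Lyapunov equation of the mean matrix.

That theorem has two limitations. Its drift and growth conditions fail on the heavy-tailed tasks that motivate the algorithm. Its bound is also one-sided and involves only the mean matrix, so it does not measure the effect of the trace.

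We determine this effect. Let $m_c$ be the smallest real part of an eigenvalue of the mean matrix, and let $\kappa$ be the tail index of the trace. In the infinite-variance range $1<\kappa<2$, our main theorem reads
$$
\lambda_R=-m_c\alpha+\Psi(\alpha)\,\alpha^\kappa+o(\alpha^\kappa)
$$
for all stepsizes outside a set of density zero at the origin. The main difficulty is that a trace shock can annihilate the slowest direction of the product. We must bound both the frequency of such events and the time needed to recover from them.

The paper makes three contributions. *(1)* We remove the drift, growth and residual-moment assumptions from the almost-sure conclusions of Chen et al., and improve their rate asymptotically by a factor of at least four (Proposition 1). *(2)* As the main result, we expand the exponent through every integer order below $\kappa$ and identify the singular term that follows (Theorem 7). *(3)* We evaluate that term on two-state tasks and obtain a stable RETD product with an unstable mean matrix (Corollary 8).

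Section 2 fixes the model and proves the first-order bound. Section 3 studies a single trace cycle, and Section 4 passes to the infinite product. Section 5 treats the two-state tasks. Related work and open questions come last.

## 2. Preliminaries and an Unconditional First-Order Bound

### 2.1 The RETD Product

**Assumption 1 (Finite prediction model).** The state and action spaces are finite. The behavior policy $\mu$ covers the target policy $\pi$ and induces an irreducible aperiodic chain with stationary law $d_\mu$. Rewards are functions of the transition, and $\gamma\in[0,1)$.

Let $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$, $a_t=\gamma\rho_t$, and $a_{j:t}=a_j\cdots a_{t-1}$, with $a_{t:t}=1$. The follow-on trace satisfies $F_{t+1}=1+a_tF_t$, from a fixed $S_0$ and $F_0\ge1$. Write $\phi_t=\phi(S_t)\in\mathbb R^d$ and $\psi_t=\phi_t-\gamma\phi_{t+1}$. RETD with regularizer $c$ is the recursion
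$$
\begin{bmatrix}\theta_{t+1}\\ \omega_{t+1}\end{bmatrix}
=(I-\alpha G_t)\begin{bmatrix}\theta_t\\ \omega_t\end{bmatrix}
+\alpha F_t\rho_tR_{t+1}\begin{bmatrix}\phi_t\\1\end{bmatrix},
\qquad
G_t=\begin{bmatrix}F_t\rho_t\phi_t\psi_t^{\mathsf T}&\phi_t\\ F_t\rho_t\psi_t^{\mathsf T}&1+c\end{bmatrix}.
\tag{1}
$$
Its top Lyapunov exponent is
$$
\lambda_R(\alpha,c)=\limsup_{t\to\infty}\frac1t\log\|(I-\alpha G_{t-1})\cdots(I-\alpha G_0)\|.
$$
With feature matrix $\Phi$ and target transition matrix $P_\pi$, the stationary mean of $G_t$ is
$$
G_c=\begin{bmatrix}A&q\\q^{\mathsf T}&1+c\end{bmatrix},\qquad
A=\Phi^{\mathsf T}\operatorname{diag}\{(I-\gamma P_\pi^{\mathsf T})^{-1}d_\mu\}(I-\gamma P_\pi)\Phi,\qquad q=\Phi^{\mathsf T}d_\mu .
$$
Put $m_c=\min\operatorname{Re}\operatorname{spec}G_c$. When $\operatorname{Sym}A\succ0$, the condition $c>c_{\min}:=\max\{0,q^{\mathsf T}(\operatorname{Sym}A)^{-1}q-1\}$ of Chen et al. implies $m_c>0$. We do not impose it.

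Throughout, $C$ denotes a positive constant that may change between lines. It may depend on the task, on $c$ and on fixed exponents, but not on the stepsize.

### 2.2 The Tail Index of the Trace

Define
$$
K_p(s,s')=\mathbb E[a_0^p\,\mathbf 1\{S_1=s'\}\mid S_0=s],\qquad
\kappa=\inf\{p\ge1:\operatorname{spr}K_p\ge1\},
$$
where $\operatorname{spr}$ is the spectral radius. Since $K_1=\gamma P_\pi$, we have $\kappa\in(1,\infty]$. Minkowski's inequality applied to $F_t=a_{0:t}F_0+\sum_{j=1}^ta_{j:t}$ gives
$$
\sup_t\mathbb E_{s,F}F_t^p\le CF^p\qquad(1\le p<\kappa).\tag{2}
$$
The stationary trace $\sum_{j\le t}a_{j:t}$ likewise has all moments of order below $\kappa$. Let $\zeta$ be the stationary law of $(S_t,F_t)$, and fix $p_0=\min\{2,(1+\kappa)/2\}$.

### 2.3 Stability without Driver Conditions

Let $H_1,\dots,H_n$ be matrices, let $w$ be a unit vector for some inner product, and let $y\ge\alpha\sum_i\|H_i\|$. Then
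$$
\log\Big\|\prod_i(I-\alpha H_i)w\Big\|\le-\alpha\Big\langle w,\sum_iH_iw\Big\rangle+3y^{p_0}.\tag{3}
$$
For $y>1$, the left side is at most $y$ and the right side is at least $2y$. For $y\le1$, write the product as $I+\Delta$. The left side is at most $\langle w,\Delta w\rangle+\|\Delta\|^2/2$. The bounds $\|\Delta\|\le e^y-1$ and $\|\Delta+\alpha\sum_iH_i\|\le e^y-1-y$ then give (3).

**Proposition 1 (Unconditional stability).** *Under Assumption 1, for every $\delta>0$ and all sufficiently small $\alpha>0$,*
$$
\lambda_R(\alpha,c)\le-(m_c-\delta)\alpha\quad\text{a.s.}
$$
*If $\delta<m_c$, recursion (1) with a stationary driver then has a unique stationary solution. This solution is causal, and any two solutions driven by the same samples merge exponentially fast.*

**Proof.** Choose an inner product with $\langle w,G_cw\rangle\ge(m_c-\delta/3)\|w\|^2$. The stationary sequence $(G_t)$ is a factor of a mixing chain. The $L^1$ ergodic theorem therefore gives an $n$ with $\mathbb E\|n^{-1}\sum_{t<n}G_t-G_c\|\le\delta/3$. Apply (3) and the ergodic theorem to consecutive blocks of length $n$:
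$$
\lambda_R\le-(m_c-2\delta/3)\alpha+3n^{p_0-1}\alpha^{p_0}\,\mathbb E\|G_0\|^{p_0}.
$$
The last term is below $\delta\alpha/3$ for small $\alpha$.

For a fixed initial condition, condition the stationary process on $S_0$. The two traces differ by a multiple of $a_{0:t}$, which tends to zero a.s. because $\mathbb Ea_{0:t}=\gamma^t$. The block averages therefore have the same limits.

An affine recursion has a unique stationary solution, given by its backward series, if its coefficients are stationary and ergodic with finite $\log^+$-moments and its top exponent is negative (Bougerol and Picard, 1992, Theorem 1.1). This applies to (1). The difference of two solutions follows the homogeneous product. ∎

## 3. Trace Cycles: Shock Sizes and Zeros

### 3.1 Assumptions and Cycle Notation

**Assumption 2 (Reset).** Some state–action pair satisfies $\mu(a|s)>0=\pi(a|s)$.

**Assumption 3 (Simple leading eigenvalues).**
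(a) The eigenvalues of $G_c$ with real part $m_c$ consist of one real eigenvalue or one conjugate pair, and they are algebraically simple.
(b) If $\kappa<\infty$, the eigenvalue $1$ of $K_\kappa$ is algebraically simple.

Assumption 2 holds for every deterministic target policy different from $\mu$. Assumption 3(b) holds whenever $P_\pi$ is irreducible. In general, it says that exactly one communicating class, the *critical class*, has a $K_\kappa$-block of spectral radius one.

Let $\mathbb G$ be the closed subgroup of $(0,\infty)$ generated by the nonzero products $a_{0:n}$ along closed paths in that class. It equals $(0,\infty)$ or $b^{\mathbb Z}$ for some $b>1$. We assume $\kappa<\infty$ until the last step of the proof of Theorem 7.

Fix a state $s^\circ$ that can follow a zero-ratio action, and put
$$
\tau=\min\{t\ge1:\rho_{t-1}=0,\ S_t=s^\circ\}.
$$
This time has a geometric tail, and $(S_\tau,F_\tau)=(s^\circ,1)$. Afterwards the trajectory consists of iid cycles. Expectations of cycle quantities refer to a start at $(s^\circ,1)$ unless indicated otherwise. With $\bar\tau=\mathbb E\tau$,
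$$
\mathbb E\sum_{t<\tau}h(S_t,F_t)=\bar\tau\int h\,d\zeta.\tag{4}
$$

Put $\bar G=\bar\tau G_c$ and $\bar m=\bar\tau m_c$. Let $\Pi$ be the real spectral projection for the eigenvalues in Assumption 3(a), and let $\Pi'=I-\Pi$. Choose Euclidean coordinates in which $\Pi$ is orthogonal, $\bar G-\bar m$ is skew-symmetric on $\operatorname{ran}\Pi$, and
$$
\langle x,(\bar G-\bar m)x\rangle\ge g\|x\|^2\quad\text{on }\ker\Pi
$$
for some $g>0$. Let $\mathbb S$ be the unit sphere of $\operatorname{ran}\Pi$. It is a pair of points or a circle.

Choose $C_0\ge1$ with $\|G_t\|\le C_0F_t$. For one cycle and a complex stepsize $z$, define
$$
M(z)=(I-zG_{\tau-1})\cdots(I-zG_0),\qquad \Gamma=\sum_{t<\tau}G_t,
$$
$$
Z=C_0\sum_{t<\tau}F_t,\qquad W(\epsilon)=\sum_{t<\tau}\log(1+C_0\epsilon F_t).
$$
Then $\mathbb E\Gamma=\bar G$ and $\|M(z)-I\|\le e^{W(|z|)}-1\le e^{|z|Z}-1$.

### 3.2 The Size of a Shock

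The first lemma adapts Goldie's (1991) implicit renewal argument.

**Lemma 2 (Trace tail).** *We have $\zeta(F>x)\le Cx^{-\kappa}$. As $\epsilon\downarrow0$ in $\mathbb G$, the measures $\epsilon^{-\kappa}\zeta\{(S,\epsilon F)\in\cdot\}$ converge vaguely on $\mathcal S\times(0,\infty)$, where $\mathcal S$ is the state space.*

**Proof.** *Step 1: one excursion.* Start at a state $s^*$ of the critical class, and let $\sigma$ be the return time. Write $F_t=\mathsf A_tF_0+\mathsf B_t$, with $\mathsf A_t=a_{0:t}$.

Let $K_p^\circ$ be $K_p$ with column $s^*$ set to zero. The Perron–Frobenius theorem gives $\operatorname{spr}K^\circ_\kappa<1$. Hence $\operatorname{spr}K^\circ_{\kappa'}<1$ for some $\kappa'\in(\kappa,\kappa+1)$. For $j\le t$,
$$
\mathbb E[a_{j:t}^{\kappa'};t\le\sigma]\le C\,\mathbb P(\sigma\ge j)\,\|(K^\circ_{\kappa'})^{(t-j-1)^+}\|\le Ce^{-t/C}.
$$
Thus $\sum_{t\le\sigma}(\mathsf A_t+\mathsf B_t)\in L^{\kappa'}$.

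Conjugating the critical block of $K_\kappa$ by its Perron vector gives an irreducible stochastic matrix. Its return probability to $s^*$ is $\mathbb E\mathsf A_\sigma^\kappa$, which therefore equals one. Since $\mathbb E\mathsf A_\sigma\le\gamma$, convexity shows that the probability law $\mathbb E[\mathsf A_\sigma^\kappa;\log\mathsf A_\sigma\in\cdot\,]$ has a finite positive mean. Let $U$ be its renewal measure.

*Step 2: the renewal equation.* Let $X$ have the stationary law of $F$ given $S=s^*$, independently of the excursion. Then $X$ and $\mathsf A_\sigma X+\mathsf B_\sigma$ have the same law. For $\varphi\in C_c^1(0,\infty)$ and $p\in\{1,\kappa'\}$, the bound $|\varphi'(y)|\le Cy^{p-1}$ and the inequality $p-1<\kappa$ give
$$
\mathbb E\sum_{t\le\sigma}\big|\varphi(\epsilon\mathsf A_tX+\epsilon\mathsf B_t)-\varphi(\epsilon\mathsf A_tX)\big|\le C\epsilon^p.\tag{5}
$$
Hence $j(r)=e^{\kappa r}\mathbb E\varphi(e^{-r}X)$ satisfies
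$$
j(r)=j_0(r)+\mathbb E[\mathsf A_\sigma^\kappa\, j(r-\log\mathsf A_\sigma);\mathsf A_\sigma>0],
$$
where $j_0$ is continuous and decays exponentially in both directions. After $n$ iterations, the remainder is at most $Ce^{(\kappa-1)r}\gamma^n$. Thus $j=j_0*U$.

By the key renewal theorem on the line, the convolution of $U$ with a directly Riemann integrable function is bounded. It also converges as $r\to\infty$ in the closed group generated by the steps (Feller, 1971, XI.1 and XI.9). That group is $\log\mathbb G$. Taking $\varphi\ge\mathbf 1_{[1,2]}$ and summing dyadically also gives $\mathbb P(X>x)\le Cx^{-\kappa}$.

*Step 3: all states.* We have
$$
\int\varphi(s,\epsilon F)\,d\zeta=d_\mu(s^*)\,\mathbb E\sum_{t<\sigma}\varphi(S_t,\epsilon\mathsf A_tX+\epsilon\mathsf B_t).
$$
By (5), dropping $\mathsf B_t$ costs $O(\epsilon^{\kappa'})$. Given the excursion, the expectation of each remaining term, divided by $\epsilon^\kappa$, converges along $\mathbb G$. It is bounded by $C\mathsf A_t^\kappa$ for all $\epsilon$. Dominated convergence gives the limit, and dyadic summation gives the tail bound. ∎

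Fix $\beta$ with $\max\{1,\kappa-1\}<\beta<\kappa$.

**Lemma 3 (Cycle moments).** *For $x,\epsilon>0$ and $p\ge\kappa+1$,*
$$
\mathbb E\Big(\sum_{t<\tau}F_t\mathbf 1\{F_t\le x\}\Big)^{\beta+1}\le Cx^{\beta+1-\kappa},\qquad
\mathbb EW(\epsilon)^p\le C\epsilon^\kappa,\qquad
\mathbb P(Z>x)\le Cx^{-\kappa}.
$$

**Proof.** By (2) and Hölder's inequality, $\mathbb E_{s,F}[F_t^\beta;t<\tau]\le CF^\beta e^{-t/C}$. Let $p\ge\beta+1$ and $H=\sum_{t<\tau}h(F_t)$, where $0\le h(F)\le C(\epsilon F)^{\beta/(p-1)}$. Minkowski's inequality gives $\mathbb E_{s,F}H^{p-1}\le C(\epsilon F)^\beta$. Also,
$$
H^p\le p\sum_{t<\tau}h(F_t)\Big(\sum_{t\le j<\tau}h(F_j)\Big)^{p-1}.
$$
The Markov property and (4) give $\mathbb EH^p\le C\int h(F)(\epsilon F)^\beta d\zeta$.

For the first claim, take $h=F\mathbf 1\{F\le x\}$, $\epsilon=1$ and $p=\beta+1$. For the second, take $h=\log(1+C_0\epsilon F)$. Lemma 2 bounds both integrals because $\beta<\kappa<\beta+1$.

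Finally, $Z>C_0x$ requires that some $F_t$ exceed $x$ or that the truncated sum exceed $x$. Bound the first event by (4) and the second by Markov's inequality. ∎

### 3.3 Most Stepsizes Avoid Singular Cycles

Call a set of stepsizes *thin* if its intersection with $(0,\epsilon)$ has Lebesgue measure $o(\epsilon)$. Write $M=M(\alpha)$ and $L=\log(1/\alpha)$, and let $M_{11}$ be the restriction of $\Pi M$ to $\operatorname{ran}\Pi$. Define
$$
D=\log^+\|M\|+\log^+\|M^{-1}\|+\log^+\|M_{11}^{-1}\|\in[0,\infty].
$$
Call $\alpha$ *regular* if $\mathbb ED^{\kappa+5}\le\alpha^\kappa L$.

**Lemma 4 (Regular stepsizes).** *The irregular stepsizes form a thin set. For small regular $\alpha$,*
$$
\mathbb ED\le C\alpha,\qquad \mathbb E[D;D>\sqrt L]\le\alpha^\kappa L^{-3/2},\qquad \mathbb P(D>\sqrt L)\le\alpha^\kappa L^{-2}.
$$

**Proof.** We use Cartan's estimate (Levin, 1964, Chapter I, Theorem 11). Let $f$ be holomorphic on $|z|\le2er$, with $f(0)=1$ and $\log|f|\le H$, and let $0<\eta\le1$. Then $\log|f|\ge-\{2+\log(3e/(2\eta))\}H$ on $|z|\le r$, outside discs whose radii sum to at most $4\eta r$.

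Apply this with $r=2\epsilon$ to $\det M(z)$ and $\det M_{11}(z)$. Cramer's rule then gives
$$
\frac1\epsilon\int_\epsilon^{2\epsilon}D^{\kappa+5}\,d\alpha\le C\,W(11\epsilon)^{\kappa+5}.
$$
By Lemma 3 and Markov's inequality, the irregular fraction of $[\epsilon,2\epsilon]$ is $O(1/\log(1/\epsilon))$.

The last two bounds follow from regularity, since $\kappa+5\ge6$. For the first, use $D\le C\alpha Z$ when $\alpha Z\le1/4$, and $D\le1+D^{\kappa+5}$ otherwise. ∎

### 3.4 The Zeros of the Leading Cycle Entry

In the real case, let $l$ be a unit vector of $\operatorname{ran}\Pi$. In the complex case, let $l=l_1+il_2$ for an orthonormal basis $l_1,l_2$ of $\operatorname{ran}\Pi$. Take $u$ uniform on $\mathbb S$ and independent of the cycle, and factor
$$
f(z)=\frac{l^{\mathsf T}M(z)u}{l^{\mathsf T}u}=\prod_i(1-z\xi_i),\qquad \xi_i\ne0.
$$
For real $\alpha$, we have $|f(\alpha)|=\|\Pi M(\alpha)u\|$. Put $\nu=\mathbb E\sum_i\delta_{\xi_i}$ and $\nu_\epsilon=\epsilon^{-\kappa}\nu\{\epsilon\xi\in\cdot\}$.

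**Lemma 5 (Limiting zero measure).** *We have $\nu(|\xi|\ge x)\le Cx^{-\kappa}$. As $\epsilon\downarrow0$ in $\mathbb G$, the measures $\nu_\epsilon$ converge vaguely on $\mathbb C\setminus\{0\}$ to a measure $\nu_\infty$. It satisfies $\nu_\infty(tB)=t^{-\kappa}\nu_\infty(B)$ for $t\in\mathbb G$.*

**Proof.** *Step 1: counting zeros.* Since $|f(z)|\le e^{2W(|z|)}$, Jensen's formula bounds the number of $i$ with $|\xi_i|\ge x$ by $3W(2/x)$. A nonnegative integer is at most its $(\kappa+1)$th power, so Lemma 3 gives the tail bound.

Fix $\varphi\in C_c(\mathbb C\setminus\{0\})$. For an entire matrix function $Y$ with $Y(0)=I$, sum $\varphi$ over the reciprocal zeros of $l^{\mathsf T}Y(z)u$ and average over $u$. Call the result $\mathcal H(Y)$. By Hurwitz's theorem and Jensen's formula, $\mathcal H$ is continuous under locally uniform convergence. The sets
$$
\mathcal K_r=\{Y:\|Y(z)-I\|\le e^{r|z|}-1\text{ for all }z\}
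$$
are compact, and $\mathcal H$ vanishes on $\mathcal K_{r_0}$ for some $r_0>0$.

Put $Y_t(z)=(I-\epsilon zG_{\tau-1})\cdots(I-\epsilon zG_t)$, with $Y_\tau=I$. Each $Y_t$ lies in $\mathcal K_{\epsilon Z}$. We must show that $\epsilon^{-\kappa}\mathbb E\mathcal H(Y_0)$ converges. Since $|\mathcal H(Y_0)|\le CW(C\epsilon)$, clipping $\mathcal H$ at $\pm n$ changes this quantity by $O(1/n)$. We may therefore assume that $\mathcal H$ is bounded.

*Step 2: the start of a shock is negligible.* Fix $y_0>0$, and call $t<\tau$ an exceedance if $\epsilon F_t>y_0$. Let $T$ be the first exceedance, or $\tau$ if there is none.

The difference $\mathcal H(Y_0)-\mathcal H(Y_T)$ vanishes unless $\epsilon Z>r_0$. By Lemma 3, the product of the factors before $T$ lies in $\mathcal K_\delta$, except with probability $C\epsilon^\kappa\delta^{-\beta-1}y_0^{\beta+1-\kappa}$. Therefore
$$
\epsilon^{-\kappa}\mathbb E|\mathcal H(Y_0)-\mathcal H(Y_T)|
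\le C\Big(r^{-\kappa}+\sup_{Y\in\mathcal K_r,\,Y'\in\mathcal K_\delta}|\mathcal H(YY')-\mathcal H(Y)|+\delta^{-\beta-1}y_0^{\beta+1-\kappa}\Big).
$$
Choosing $r$, then $\delta$, then $y_0$ makes this arbitrarily small, uniformly in $\epsilon$.

*Step 3: telescoping over exceedances.* Let $t^+$ be the next exceedance after $t$, or $\tau$ if there is none. Then $\mathcal H(Y_T)$ is the sum of $\mathcal H(Y_t)-\mathcal H(Y_{t^+})$ over all exceedances. By (4),
$$
\mathbb E\mathcal H(Y_T)=\bar\tau\int_{\epsilon F>y_0}\Delta_\epsilon(s,\epsilon F)\,d\zeta,\qquad
\Delta_\epsilon(s,y)=\mathbb E_{s,y/\epsilon}[\mathcal H(Y_0)-\mathcal H(Y_{0^+})].
$$
Suppose $\epsilon F_0=y_\epsilon\to y$. Along each finite path, $\epsilon F_t\to ya_{0:t}$ and $\epsilon G_t$ converges. By bounded convergence, $\Delta_\epsilon(s,y_\epsilon)$ has a limit depending only on $(s,y)$, unless $ya_{0:t}=y_0$ on some path.

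There are countably many paths. For all but countably many $y_0$, these exceptional $y$ therefore carry no mass under the limit in Lemma 2. That lemma and the extended continuous mapping theorem show that $\epsilon^{-\kappa}\mathbb E\mathcal H(Y_T)$ converges.

Together with Step 2, this proves vague convergence. Replacing $\epsilon$ by $\epsilon/t$ gives the scaling relation. ∎

## 4. The Lyapunov Exponent of RETD

Let $M_1,M_2,\dots$ be the matrices of successive cycles at stepsize $\alpha$.

### 4.1 Return to the Leading Cone

A shock can move a vector out of the cone
$$
\mathcal C=\{w\ne0:\|\Pi'w\|\le\|\Pi w\|\}.
$$
The next lemma shows that the vector returns quickly, modulo an invariant subspace that will not affect the exponent.

**Lemma 6 (Return lemma).** *For all small $\alpha>0$, there is a subspace $V$, invariant under every cycle matrix, with the following properties.*

*(a) Every $w\in V$ satisfies $\|\Pi w\|\le C\alpha\|w\|$.*

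*(b) For every nonzero $w\perp V$, with probability at least $1/C$, the vector $M_n\cdots M_1w$ lies in $\mathcal C$ for some $1\le n\le CL/\alpha$.*

**Proof.** *Step 1: the algebra of products.* Every finite string of possible cycles, including the empty string, defines a matrix polynomial in $\alpha$. Choose among these a basis $U_1,\dots,U_J$ of their span over the field $\mathbb R(\alpha)$.

Considering minors shows that, for all small $\alpha>0$, the matrices $U_j(\alpha)$ are a basis of the real span $\mathfrak A_\alpha$ of all products. This span is an algebra containing $I$.

The mean $\bar G$ is a finite linear combination $\sum_ic_i\Gamma^{(i)}$ of possible values of $\Gamma$. For the corresponding cycles, put
$$
H(\alpha)=\sum_ic_i\{I-M^{(i)}(\alpha)\}/\alpha.
$$
This is a matrix polynomial with $H(0)=\bar G$ and $H(\alpha)\in\mathfrak A_\alpha$. Let $\Pi_\alpha$ be its spectral projection for the eigenvalues near the leading eigenvalues of $\bar G$. It is real and analytic, and $\Pi_\alpha=\Pi+O(\alpha)$. Being a polynomial in $H(\alpha)$, it belongs to $\mathfrak A_\alpha$. Define
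$$
V=\{w:\Pi_\alpha Xw=0\text{ for all }X\in\mathfrak A_\alpha\}.
$$
This subspace is invariant, and taking $X=I$ gives (a).

The nonzero singular values of an analytic matrix function are bounded below by a fixed power of $\alpha$ for small $\alpha>0$. Indeed, they are bounded above, and their squared product is a sum of squared minors that does not vanish identically.

Apply this to the maps $w\mapsto(\Pi_\alpha U_jw)_j$ and $(c_j)\mapsto\sum_jc_jU_j$. We obtain $K\ge1$ such that, for every unit $w\perp V$, some index $i$ satisfies
$$
\|\Pi_\alpha U_iw\|\ge\alpha^K,\qquad \Pi_\alpha U_i=\sum_jc_jU_j,\qquad \sum_j|c_j|\le\alpha^{-K}.\tag{6}
$$
The vector $\Pi_\alpha U_iw$ lies in $\mathcal C$, because $\Pi_\alpha=\Pi+O(\alpha)$.

*Step 2: quiet blocks.* Choose $t_0$ with $e^{-gt_0}\le1/20$. Let $\hat M$ be $e^{\bar mt_0}$ times a product of $\lfloor t_0/\alpha\rfloor$ consecutive cycle matrices. Call this block *quiet* if $\|\hat M-e^{-t_0(\bar G-\bar m)}\|\le1/20$.

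Replace $M$ by $I$ when $\alpha Z>1$, an event of probability $O(\alpha^{p_0})$. The resulting matrix has mean $I-\alpha\bar G+O(\alpha^{p_0})$ and variance $O(\alpha^{p_0})$. Within a block, the Hilbert–Schmidt variance $s_n$ of a product of $n$ such matrices obeys $s_n\le(1+C\alpha)s_{n-1}+C\alpha^{p_0}$, by independence. The mean of the full product tends to $e^{-t_0\bar G}$. By Chebyshev's inequality, a block is quiet with probability $1-O(\alpha^{p_0-1})$.

A quiet block is within $1/10$ of $O\Pi$, where $O$ is an isometry of $\operatorname{ran}\Pi$. Consequently,
$$
v\in\mathcal C\ \Longrightarrow\ \hat Mv\in\mathcal C\text{ and }\|\hat Mv\|\ge\tfrac12\|v\|,
\qquad
\hat Mv\notin\mathcal C\ \Longrightarrow\ \|\hat Mv\|\le\tfrac14\|v\|.
$$

*Step 3: a connecting string.* Let $\hat P$ be the product of $n=\lceil4KL\rceil$ blocks. All are quiet with probability at least $1/2$. On that event, (6) gives $\max_j\|\hat PU_jw\|\ge\alpha^{2K}2^{-n}$. On the other hand, $\hat PU_jw\notin\mathcal C$ implies $\|\hat PU_jw\|\le C4^{-n}$, which is smaller. Hence some $\hat PU_jw$ lies in $\mathcal C$.

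It follows that $\mathbb P(\hat PU_jw\in\mathcal C)\ge1/(2J)$ for some deterministic $j$. The first cycles form the string of $U_j$ with a positive probability that does not depend on $\alpha$, and the later cycles are independent of them. This proves (b). ∎

### 4.2 The Regular Coefficients

On the cylinder $\{\|\Pi v\|=1\}$, write $v=u+x$ with $u=\Pi v$. One cycle moves $v$ to
$$
v^+=u^++x^+=Mv/\|\Pi Mv\|.
$$
The derivative of $v^+$ at $\alpha=0$ is $\dot v=-\Gamma v+\langle u,\Gamma v\rangle v$, whose mean is $-(\bar G-\bar m)v$. Let $\mathcal L$ denote differentiation along the flow $e^{-t(\bar G-\bar m)}$, which preserves the cylinder.

For every even polynomial $h$, there is an even polynomial $\chi$ such that $h+\mathcal L\chi$ is constant on the cylinder. To remove $h(v)-h(u)$, integrate it along the flow, where it decays exponentially. The remaining term $h(u)$ is constant in the real case. In the complex case it is a trigonometric polynomial, on which $\mathcal L$ acts as a nonzero multiple of the angular derivative.

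Let $k=\lceil\kappa\rceil-1$. For even polynomials $\chi_1,\dots,\chi_{k-1}$, put
$$
\Theta(v)=\log\|\Pi Mv\|+\sum_{j=1}^{k-1}\alpha^j\{\chi_j(v^+)-\chi_j(v)\}.
$$
Its $j$th Taylor coefficient in $\alpha$, denoted $\Theta_j(v)$, is an even polynomial of bounded degree with coefficients $O(Z^j)$.

We have $\mathbb E\Theta_1=-\bar m$. For $2\le j\le k$, the mean $\mathbb E\Theta_j$ is $\mathcal L\chi_{j-1}$ plus an even polynomial determined by $\chi_1,\dots,\chi_{j-2}$. We can therefore choose the $\chi_j$ successively so that, on the cylinder,
$$
\mathbb E\Theta_j\equiv\bar\tau\ell_j\quad(1\le j\le k),\qquad \ell_1=-m_c.\tag{7}
$$
This defines the constants $\ell_j$.

### 4.3 The Constant-Stepsize Expansion

Put $e_k(w)=\log|1-w|+\operatorname{Re}\sum_{j=1}^kw^j/j$. For noninteger $\kappa$, define
$$
\Psi(\alpha)=\frac1{\bar\tau\alpha^\kappa}\int e_k(\alpha\xi)\,\nu_\infty(d\xi).\tag{8}
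$$

**Theorem 7 (Constant-stepsize RETD).** *Let Assumptions 1–3 hold. Put $k=\lceil\kappa\rceil-1$ if $\kappa<\infty$, and let $k\ge1$ be any integer otherwise. There is a thin set $\mathcal E$ such that $\lambda_R(\alpha,c)$ is a.s. constant for small $\alpha\notin\mathcal E$ and, as $\alpha\downarrow0$ outside $\mathcal E$,*
$$
\lambda_R(\alpha,c)=-m_c\alpha+\sum_{j=2}^k\ell_j\alpha^j+
\begin{cases}
\{\Psi(\alpha)+o(1)\}\,\alpha^\kappa,&\kappa<\infty\text{ not an integer},\\[2pt]
\{\Psi_0+o(1)\}\,\alpha^\kappa\log(1/\alpha),&\kappa\text{ an integer},\\[2pt]
o(\alpha^k),&\kappa=\infty.
\end{cases}
$$
*Here $\Psi_0$ is a constant. The function $\Psi$ is locally integrable and satisfies $\Psi(t\alpha)=\Psi(\alpha)$ for $t\in\mathbb G$. In particular, it is constant when $\mathbb G=(0,\infty)$.*

**Proof.** In Steps 1–6, $\alpha$ is small and regular. Put $R=e^{3\sqrt L}$. Every fixed power $R^C$ is $\alpha^{-o(1)}$.

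*Step 1: admissible cycles.* Let $v=u+x$ with $\|x\|\le R$. Call a cycle *admissible at $v$* if it belongs to the event
$$
\mathcal A_v=\begin{cases}\{D\le\sqrt L\},&\|x\|\le1/R,\\ \{\alpha Z\le R^{-2}\},&\|x\|>1/R.\end{cases}
$$
The second event is contained in the first.

Suppose first that $\alpha Z\le R^{-2}$. Then $\|Mv-v\|\le4/R$. Moreover, $v^+$, $\Theta(v)$ and their derivatives in $v$ extend analytically in the stepsize to a disc of radius $1/(CRZ)$, where they are bounded by $R^C$.

Suppose instead that $\|x\|\le1/R$ and $D\le\sqrt L$. Then $\|\Pi Mv\|\ge e^{-D}-e^D/R\ge e^{-\sqrt L}/2$. Hence $\Theta$ and its gradient are bounded by $R^C$, and
$$
\|v^+-v\|\le Ce^{2\sqrt L}\min\{\alpha Z,1\}.\tag{9}
$$

Put $\mathcal R=\Theta-\sum_{j\le k}\alpha^j\Theta_j$. Use Cauchy's estimate when $\alpha Z\le R^{-2}$, and the direct bounds otherwise. On $\mathcal A_v$, we obtain $\|x^+\|\le2R$ and
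$$
\|v^+-v\|\le R^C\min\{\alpha Z,1\},\qquad \|v^+-v-\alpha\dot v\|\le R^C(\alpha Z)^{p_0},
$$
$$
|\mathcal R(v)|+\|\nabla\mathcal R(v)\|\le R^C\min\{(\alpha Z)^k,(\alpha Z)^{k+1}\}.\tag{10}
$$
Gradients are taken along the cylinder. By Lemma 3, the right side of (10) has mean at most $R^C\alpha^\kappa$.

Set $\Delta=(v^+-v)\mathbf 1_{\mathcal A_v}$. Every inadmissible cycle has $\alpha Z>R^{-2}$. Hence, for each fixed $j\ge2$,
$$
\mathbb E\Delta=-\alpha(\bar G-\bar m)v+O(R^C\alpha^{p_0}),\qquad \mathbb E\|\Delta\|^j\le R^C\alpha^{p_0}.\tag{11}
$$

*Step 2: the transverse component contracts.* Fix an even integer $p$ with $(p_0-1)p>2\kappa$. In particular, $p\ge4$ and $p>\kappa$. Taylor's inequality and (11) give
$$
\mathbb E[\|x^+\|^p-\|x\|^p;\mathcal A_v]\le-pg\alpha\|x\|^p+R^C\alpha^{p_0}\|x\|^{p-2}+C\,\mathbb E\|\Delta\|^p.
$$
By Young's inequality, the middle term is at most $g\alpha\|x\|^p+\alpha^\kappa$. If $\|x\|>1/R$, the last term is at most $g\alpha\|x\|^p$ by (11). Otherwise it is at most $Ce^{2p\sqrt L}\alpha^\kappa$, by (9) and Lemma 3. Thus
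$$
\mathbb E[\|x^+\|^p-\|x\|^p;\mathcal A_v]\le-g\alpha\|x\|^p+Ce^{2p\sqrt L}\alpha^\kappa.\tag{12}
$$
Lemmas 3 and 4 also give
$$
\mathbb P(\mathcal A_v^c)\le\alpha^\kappa L^{-2}+R^C\alpha^\kappa\|x\|^p.\tag{13}
$$

*Step 3: the gain of an admissible cycle.* Define $h(u)=\mathbb E[\mathcal R(u);D\le\sqrt L]$ on $\mathbb S$, and let $\bar h$ be its mean over $\mathbb S$. The function $h$ is even. By (10), its supremum and Lipschitz constant are at most $R^C\alpha^\kappa$.

For every $r\ge1$, Lemmas 3 and 4 give
$$
\mathbb E[1+(\alpha Z)^k;D>\sqrt L]\le C\alpha^\kappa(r^kL^{-2}+r^{k-\kappa}).\tag{14}
$$
The left side is therefore $o(\alpha^\kappa)$. We claim that, uniformly in $v$,
$$
\mathbb E[\Theta(v);\mathcal A_v]=\bar\tau\sum_{j\le k}\ell_j\alpha^j+h(u)+O(R^C\alpha^\kappa\|x\|)+o(\alpha^\kappa).
$$
For $\|x\|\le1/R$, combine (7), (14) and the gradient bound (10) on the segment from $u$ to $v$. For $\|x\|>1/R$, use (7) and note that $h(u)$, $\mathbb E[\mathcal R(v);\mathcal A_v]$ and the mean of the Taylor polynomial on $\mathcal A_v^c$ are each $O(R^C\alpha^\kappa)$. They are absorbed by the term containing $\|x\|$.

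Choose $\chi_*$ of mean zero on $\mathbb S$ with $\alpha\mathcal L\chi_*=\bar h-h$. In the real case, take $\chi_*=0$. In the complex case, $\chi_*$ has $C^{1,1}$ norm at most $R^C\alpha^{\kappa-1}$. By (11),
$$
\mathbb E[\chi_*(u^+)-\chi_*(u);\mathcal A_v]=\bar h-h(u)+O(R^C\alpha^{\kappa-1+p_0}).
$$
Put
$$
\chi(v)=\chi_*(u)+\sum_{j<k}\alpha^j\chi_j(v),\qquad \Lambda_0=\bar\tau\sum_{j\le k}\ell_j\alpha^j+\bar h.
$$
Then $|\chi|\le1$ for $\|x\|\le2R$, $\Lambda_0=-\bar m\alpha+o(\alpha)$, and
$$
\mathbb E[\log\|\Pi Mv\|+\chi(v^+)-\chi(v);\mathcal A_v]=\Lambda_0+O(R^C\alpha^\kappa\|x\|)+o(\alpha^\kappa).\tag{15}
$$

*Step 4: failures are rare.* Take $V$ from Lemma 6 and put $N(w)=\operatorname{dist}(w,V)$. Let $w_0$ be uniform on the unit sphere of $V^\perp$, independently of the cycles. We run $w_{n+1}=M_{n+1}w_n$ in two alternating modes, beginning with search.

- In *search mode*, replace the current vector by its projection onto $V^\perp$ and run for at most $CL/\alpha$ cycles, stopping on entry to $\mathcal C$. Repeat until entry occurs. By Lemma 6, a search has conditional mean length $O(L/\alpha)$.
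- In *tracking mode*, put $v_n=u_n+x_n=w_n/\|\Pi w_n\|$. Tracking ends in a *failure* when the next cycle is inadmissible at $v_n$, or is admissible and gives $\|x_n^+\|>R$.

Regularity makes the cycle matrices a.s. invertible. Since $V$ is invariant, $N(w_n)=N(M_n\cdots M_1w_0)>0$.

Consider expected averages over the first $n$ cycles. We omit terms that vanish as $n\to\infty$ with $\alpha$ fixed. Let $\mathsf x$ be the average of $\|x_i\|^p\mathbf 1\{\text{tracking at }i\}$, and let $\mathsf f_1,\mathsf f_2$ be the rates of the two kinds of failure.

Every tracking period starts with $\|x\|\le1$. Summing (12) and (13) therefore gives
$$
R^p\mathsf f_2-(\mathsf f_1+\mathsf f_2)\le-g\alpha\mathsf x+Ce^{2p\sqrt L}\alpha^\kappa,\qquad
\mathsf f_1\le\alpha^\kappa L^{-2}+R^C\alpha^\kappa\mathsf x.
$$
Since $R^C\alpha^\kappa=o(\alpha)$ and $R^p=e^{3p\sqrt L}$, it follows that
$$
\mathsf x\le R^C\alpha^{\kappa-1},\qquad \mathsf f_1+\mathsf f_2\le C\alpha^\kappa L^{-2}.\tag{16}
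$$
The expected fraction of cycles spent searching is thus $O(\alpha^{\kappa-1}/L)$.

*Step 5: the exponent of the product.* Lemma 6(a) gives $N(w)\ge\|\Pi w\|-C\alpha\|w\|$. Hence $1/2\le N(v)\le3R$ on the cylinder when $\|x\|\le2R$.

Define $\Omega_n=\log\|\Pi w_n\|+\chi(v_n)$ while tracking and $\Omega_n=\log N(w_n)$ while searching. Then $|\Omega_n-\log N(w_n)|\le C\sqrt L$.

An admissible tracking cycle changes $\Omega$ by the gain in (15). Any other cycle changes $\log N$ by at most $D$ in absolute value. A change of mode adds at most $C\sqrt L$. By Lemma 4 and (16), the average increment of $\Omega$ differs from $\Lambda_0$ by at most
$$
o(\alpha^\kappa)+R^C\alpha^\kappa\mathsf x^{1/p}+C(\mathbb ED+|\Lambda_0|)\frac{\alpha^{\kappa-1}}L+\mathbb E[D;D>\sqrt L]+C\sqrt L(\mathsf f_1+\mathsf f_2)=o(\alpha^\kappa).
$$
For a uniform unit vector $w$, the quantity $\mathbb E\log\|Pw\|-\log\|P\|$ is bounded uniformly over $P\ne0$. The top exponent on $\mathbb R^{d+1}/V$ is therefore $\Lambda_0+o(\alpha^\kappa)$.

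For a unit $w\in V$, inequality (3) and Lemma 6(a) give $\mathbb E\log\|Mw\|\le-(\bar m+g/2)\alpha$. The exponent on $V$ is thus smaller than the exponent on the quotient.

For iid invertible matrices with $\mathbb E\log^+\|M^{\pm1}\|<\infty$, the top exponent is the maximum of those on an invariant subspace and on its quotient (Furstenberg and Kifer, 1983, Lemma 3.6). Hence $n^{-1}\log\|M_n\cdots M_1\|$ converges a.s. to a constant of the form $\Lambda_0+o(\alpha^\kappa)$.

The product before the first regeneration is one of countably many matrix polynomials equal to $I$ at zero. It is a.s. invertible outside a countable set of stepsizes, which we discard. An unfinished $n$th cycle increases the log norm by at most $\alpha Z_n$, where $Z_n$ is its value of $Z$. This is $o(n)$ a.s. Consequently,
$$
\bar\tau\lambda_R=\Lambda_0+o(\alpha^\kappa).
$$

*Step 6: reduction to the zeros.* At $v=u$, the logarithmic term of $\Theta$ contributes $\sum_ie_k(\alpha\xi_i)$ to $\mathcal R$. This sum is bounded in absolute value by $D+C\{1+(\alpha Z)^k\}$. By Lemma 4 and (14), its mean on $\{D>\sqrt L\}$ is $o(\alpha^\kappa)$.

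On $\{D\le\sqrt L\}$, the term containing $\chi_j$ contributes at most
$$
C\alpha^j\big\{(\alpha Z)^{k-j+1}+R^C\mathbf 1\{\alpha Z>1/C\}\big\}.
$$
Its mean is $O(\alpha^{k+1})$, because $k-j+1\le k<\kappa$. With $\mathcal J(\alpha)=\mathbb E\sum_ie_k(\alpha\xi_i)$, we conclude that
$$
\lambda_R=\sum_{j\le k}\ell_j\alpha^j+\mathcal J(\alpha)/\bar\tau+o(\alpha^\kappa)+O(\alpha^{k+1}).\tag{17}
$$

*Step 7: the singular term.* Fix $b>1$ in $\mathbb G$ and let $\epsilon=b^{-n}$. The map $\xi\mapsto e_k(\,\cdot\,\xi)$ is continuous into $L^1[1,b]$, with norm at most $C\min\{|\xi|^k,|\xi|^{k+1}\}$. By Fubini's theorem,
$$
\epsilon^{-\kappa}\mathcal J(\epsilon t)=\int e_k(t\xi)\,\nu_\epsilon(d\xi)\quad\text{for a.e. }t\in[1,b].
$$

Suppose that $k<\kappa<k+1$. The tail bound of Lemma 5 makes the contributions near $\xi=0$ and $\xi=\infty$ uniformly small. Vague convergence then gives convergence in $L^1[1,b]$ to $\bar\tau t^\kappa\Psi(t)$. The scaling of $\nu_\infty$ gives the invariance of $\Psi$. By Markov's inequality, $\mathcal J(\alpha)/\alpha^\kappa-\bar\tau\Psi(\alpha)\to0$ outside a thin set. Equation (17) now gives the first case.

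Suppose that $\kappa=k+1$. On $|\xi|\le1$, use $e_k(w)=e_\kappa(w)-\operatorname{Re}(w^\kappa)/\kappa$. The same tail bound shows that
$$
\frac{\mathcal J(\epsilon t)}{(\epsilon t)^\kappa}+\frac1\kappa\int_{|\xi|\le1/\epsilon}\operatorname{Re}(\xi^\kappa)\,d\nu
$$
is bounded in $L^1[1,b]$. Choose $r$ with $\nu_\infty(|\xi|=r)=0$. By Lemma 5, the integral of $\operatorname{Re}(\xi^\kappa)$ over $rb^j<|\xi|\le rb^{j+1}$ converges as $j\to\infty$. Cesàro summation and Markov's inequality give the second case.

Finally, if $\kappa=\infty$, the stationary trace has all moments. The upper bounds of Section 3, and hence Steps 1–6, hold with $k+1/2$ in place of $\kappa$. Then $\mathcal J(\epsilon\,\cdot)=O(\epsilon^{k+1/2})$ in $L^1[1,2]$, which gives the third case. ∎

### 4.4 Comparison with the Conditional Theorem

*Rate.* Let $Q_c\succ0$ solve $G_c^{\mathsf T}Q_c+Q_cG_c=I$. Testing this equation on an eigenvector gives $m_c\ge1/(2\|Q_c\|_2)$, which is four times the constant of Chen et al. Theorem 7 shows that $m_c$ cannot be improved. Under its assumptions, it also proves expansion for small $\alpha\notin\mathcal E$ when $m_c<0$.

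*Coverage.* The drift and growth conditions of Chen et al. bound $\|G_t\|$ by a power of the logarithm of an integrable function. They therefore force all its stationary moments to be finite.

Suppose instead that $\kappa<\infty$ and no feature vector vanishes. For $s$ in a critical class,
$$
\int F^\kappa\mathbf 1\{S=s\}\,d\zeta\ge\sum_n(d_\mu^{\mathsf T}K_\kappa^n)(s)=\infty.
$$
Since $\gamma<1$, the vector $\psi_t$ cannot vanish along an entire closed path. Thus $\mathbb E\|G_t\|^\kappa=\infty$, and the earlier theorem covers no such task. Both of its motivating examples are of this kind.

*Moments.* The earlier theorem also gives moment contraction, and that conclusion cannot be extended to our setting. In the two-state task below, $n$ consecutive target actions have probability $0.3^n$. For all but countably many $\alpha$, they produce a determinant of size $3^{n^2/2+O(n)}$.

## 5. The Two-State Task

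We use the task of Chen et al. with general features $\phi(s_1)=\varphi_1>0$ and $\phi(s_2)=\varphi_2>0$. From either state, the target action leads to $s_2$ and has behavior probability $3/10$. The other action leads to $s_1$ and has ratio zero. Rewards vanish and $\gamma=9/10$. Thus
$$
\kappa=\frac{\log(10/3)}{\log3}\approx1.096,\qquad \mathbb G=3^{\mathbb Z},\qquad \bar\tau=\frac{10}7.
$$
The matrix $G_c$ is symmetric with $q\ne0$, so Assumptions 1–3 hold for every $c$.

### 5.1 An Explicit Amplitude

Let $u$ be a unit eigenvector for $m_c$, and put
$$
B=\begin{bmatrix}1&0\\1/\varphi_2&0\end{bmatrix},\qquad \eta=u^{\mathsf T}Bu,\qquad \vartheta(y)=\prod_{i\ge0}(1-3^{-i}y).
$$
Within a cycle, $F_t=(3^{t+1}-1)/2$. On the self-loop at $s_2$, we have $G_t=\varphi_2^2F_tB/3+O(1)$. The other factors have $G_t=O(1)$.

Take $\epsilon=3^{-N}$ and a cycle with $N+n$ target actions. Its probability is $0.7\cdot0.3^n\epsilon^\kappa$. Since $B^2=B$, as $N\to\infty$,
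$$
f(\epsilon z)\longrightarrow1-\eta+\eta\,\vartheta(\varphi_2^23^nz/6)
$$
locally uniformly. In a fixed disc there are no zeros for sufficiently negative $n$, and $O(1+n^2)$ zeros otherwise. We may therefore sum over $n$ to obtain $\nu_\infty$.

The limiting functions have order zero, and $\vartheta'(0)=-3/2$. Hadamard's factorization turns (8) into
$$
\Psi(\alpha)\alpha^\kappa=\frac{49}{100}\sum_{n\in\mathbb Z}\Big(\frac3{10}\Big)^n\Upsilon\Big(\frac{\varphi_2^23^n\alpha}6\Big),\qquad
\Upsilon(y)=\log|1-\eta+\eta\vartheta(y)|+\tfrac32\eta y.\tag{18}
$$

### 5.2 Oscillation and Stability beyond the Mean Threshold

**Corollary 8.** *(a) For the original parameters $(\varphi_1,\varphi_2,c)=(1,2,4)$, the amplitude $\Psi$ is not a.e. constant. In particular, the fractional term does not vanish identically.*

*(b) Let $(\varphi_1,\varphi_2)=(2,1)$, so that $c_{\min}=42/247$. For all small $\alpha$ outside a thin set, $\lambda_R(\alpha,c_{\min})\le-\alpha^\kappa/C$. For each such $\alpha$, there is an interval of positive $c<c_{\min}$ on which*
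$$
\lambda_R(\alpha,c)<0\qquad\text{and}\qquad\operatorname{spr}(I-\alpha G_c)>1.
$$

**Proof.** (a) Here $A=79/25$, $q=13/10$ and $m_c=(204-\sqrt{6341})/50$. The eigenvector is proportional to $(1,-t)$, with $t=(A-m_c)/q\in(0,1)$. Hence $\eta=(1-t/2)/(1+t^2)\ne0$.

The values $\vartheta(2\cdot3^i)$ alternate in sign and tend to infinity in modulus, so $1-\eta+\eta\vartheta$ has a positive zero. Since $\Upsilon(y)\le C\min\{y,y^2\}$, formula (18) shows that $\Psi$ tends to $-\infty$ at some point. It is also finite a.e., which proves (a).

(b) Now $A=247/100$ and $q=17/10$. At $c=c_{\min}=q^2/A-1$, we have $m_c=0$ with eigenvector $(170,-247)$. Hence $\eta=-13090/89909\in(-0.15,-0.14)$.

We show that $\Upsilon<0$ on $(0,\infty)$. On $[0,1]$, we have $|1-\vartheta(y)|\le3y/2$. On $[1,3]$, we have $|\vartheta(y)|\le(y-1)(1-y/3)\le1/3$. The identity $\vartheta(y)=(1-y)\vartheta(y/3)$ then gives $|\vartheta(y)|\le y/3$ on $[3,9]$. Thus $|1-\vartheta(y)|\le3y/2$ on $(0,9]$, and there
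$$
\Upsilon(y)\le\log(1+\tfrac32|\eta|y)-\tfrac32|\eta|y<0.\tag{19}
$$
On $[9,27]$, the same identity gives $|\vartheta(y)|\le y^2/9\le2e^{y/5}$. The exponential bound extends to all larger $y$ by induction, because $y\le e^{2y/15}$ for $y\ge27$. For $y\ge9$, it follows that
$$
\Upsilon(y)\le\log(1.15+0.3e^{y/5})-0.21y<0.
$$

Every term of (18) is therefore negative. One term has its argument in $[1,3)$, and by (19) it is at most $-\alpha^\kappa/C$. Theorem 7 gives the bound at $c_{\min}$.

Fix such an $\alpha$. Then $\mathbb E\log\|M_n\cdots M_1\|<0$ for some $n$. By Fatou's lemma, this expectation is upper semicontinuous in $c$, so $\lambda_R<0$ for all nearby $c$. For $c<c_{\min}$, we have $\det G_c<0$, so $I-\alpha G_c$ has an eigenvalue above one. ∎

Part (b) is the reverse of the separation found by Chen et al. for ETD: the sampled product contracts while the mean map expands.

## 6. Related Work

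*Emphatic Learning.* ETD is due to Sutton et al. (2016). Yu (2015, 2016) proved convergence with diminishing stepsizes and weak convergence of constrained constant-stepsize versions. RETD, the two-state task and the use of zero-ratio cycles come from Chen et al. (2026), the closest earlier work. They certify signs at particular parameter values. Our asymptotic results do not replace those certificates.

*Stability of Random Products.* The theorem of Chen et al. rests on Durmus et al. (2021), who obtain moment contraction under a super-Lyapunov drift condition. Lauand et al. (2023) study ergodicity and Lyapunov exponents of fixed-stepsize stochastic approximation. Zeng et al. (2026) prove block contraction for constant-stepsize TD. These results bound the decay rate in settings where the iterates have finite moments. The block averaging in Proposition 1 is classical in adaptive filtering (Solo and Kong, 1995), and we claim no novelty for that technique.

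*Singular Expansions.* Derrida and Hilhorst (1983) predicted a regular expansion followed by a fractional, possibly log-periodic term for positive $2\times2$ Ising transfer matrices. Genovese et al. (2017) proved the power law for indices below one, and Havret (2019) proved the regular part. In that model, the unperturbed matrices already have distinct exponents. Here the unperturbed matrix is the identity, the gap closes with $\alpha$, and the factors can change sign or be singular. Expansions near the identity with light-tailed perturbations appear in Schulz-Baldes (2007) and Comtet et al. (2013). We know of no earlier counterpart of Theorem 7 for trace-driven products.

*Sources of the Tools.* Lemma 2 follows the theory of Kesten (1973) and Goldie (1991). The exceedance argument in Lemma 5 resembles cluster calculations for heavy-tailed time series (Basrak and Segers, 2009). Formula (8) is analogous to the formula of Thouless (1972). Correcting a product by one of finitely many strings is an idea found in Abels et al. (1995), and the functions $\chi_j$ are perturbed test functions in the sense of Kushner and Yin (2003).

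## 7. Conclusion and Future Work

RETD is almost surely stable at small constant stepsizes on every finite task with a positive stable mean matrix. Under a reset condition and simplicity of the leading eigenvalues, its exponent has a regular expansion below the tail index of the trace. The singular term that follows is determined by the zeros of one scalar cycle polynomial, and it can decide stability at the boundary of the mean-stable region.

The expansion holds outside a thin set of stepsizes and has no explicit remainder constant. It also leaves open traces that never reset and repeated leading eigenvalues. Removing the reset would require a version of Lemma 6 for products that retain a memory of the old trace.
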